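\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage{enumerate}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\osc}{osc}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When Does Adaptive Formation Control Need a Tree? A Classification for the Quadratic Edge Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
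We study feasible time-varying formations of identical stabilizable linear agents over a fixed digraph. The weights of selected edges grow with their own squared feedback errors, the other weights are constant, and each adaptive link takes its gain matrix from the standard matrix inequality. We determine which sets of adaptive edges guarantee the formation, with bounded weights, for all plants, parameters and initial states. If the gain matrices are identical, the set must contain a directed spanning tree. If they are designed independently and the agents have one input, it must contain exactly one such tree. If they are designed independently and the agents have several inputs, it must be such a tree. Each condition is necessary and sufficient. In particular, adapting one edge beyond a tree can turn global convergence into exponential divergence or finite-time escape.
\end{abstract}

\begin{IEEEkeywords}
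Adaptive control, directed spanning trees, formation control, nonidentical gains.
\end{IEEEkeywords}

\section{Introduction}
Adaptive coupling weights let a network reach consensus or a time-varying formation (TVF) when its Laplacian spectrum is unknown. The simplest rule increases the weight of each edge in proportion to the squared error across it. This \emph{quadratic edge law} is well understood on undirected graphs \cite{delellis,yu2012,li2013}, where symmetry supplies a Lyapunov function. For digraphs, a common alternative is to adapt one scalar per node \cite{li2015,mei,lv,stoorvogel}. The related theory in \cite{sun} adapts one scalar per row or column of a nonsingular H-matrix.

Edge adaptation on digraphs has been achieved through a directed spanning tree (DST) \cite{yu2015,yu2018}, and Yue, Baldi, Cao, Li and De Schutter \cite{yue} extended this method to TVF and to time-varying formation tracking (TVFT). Their design adapts only the edges of a known DST. Each update uses the errors of the child nodes, which travel against the tree edges, and all links use one gain matrix obtained from a linear matrix inequality (LMI). The tree makes their Lyapunov argument work, but one may ask what it does for the closed loop. \emph{Is there something that adaptation on a tree can do and adaptation on a larger edge set cannot?}

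We show that there is: it allows every link to solve the LMI on its own. The main contribution is the following classification of the adaptive edge sets for which the quadratic edge law always succeeds (Theorem~\ref{thm:class}).
\begin{center}
\begin{tabular}{ll}
\hline
Gain matrices of the adaptive links & Necessary and sufficient condition on the set\\
\hline
identical & it contains a DST\\
independent, one input & it contains exactly one DST\\
independent, two or more inputs & it is a DST\\
\hline
\end{tabular}
\end{center}
The first line shows that, with the common gain of \cite{yue}, one can adapt all edges and dispense with both the knowledge of a DST and the feedback from children. To our knowledge, convergence of the unmodified quadratic edge law on every digraph with a DST had not been proved. For the other two lines, the closest results we know concern constant weights. Chen and Zhao \cite{chen} design different gains along a DST, after discarding the other links except possibly one into the root. Tuna \cite{tuna} shows that asymmetric matrix weights can prevent synchronization. In our positive results, the nonadaptive links stay active with arbitrary unknown weights and gains. Our negative results hold for the nonlinear adaptive loop and cover every excluded edge set.

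Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:suf} proves convergence, and Section~\ref{sec:nec} proves the converse statements and the classification. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notations}
We write $\mathcal I_N=\{1,\dots,N\}$, with $N\ge2$. The Euclidean norm is $|\cdot|$, the $L^2$ norm on an interval $J$ is $\|\cdot\|_J$, and $\|\cdot\|_t=\|\cdot\|_{[0,t]}$. For a real vector $p$, let $\osc p=\max_ip_i-\min_ip_i$. The notation $P>0$ means that $P$ is symmetric and positive definite. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

\subsection{Graph Theory}
Digraphs have no loops or parallel edges. They are identified with their edge sets and have node set $\mathcal I_N$ unless stated otherwise. An edge $e=(j\to i)$ has tail $j$ and head $i$, and means that $i$ receives information from $j$. For an edge set $\cF$, let $\cF(i)$ be the set of its edges with head $i$. Given weights $b_e$, the Laplacian is defined by $(Lp)_i=\sum_{e=(j\to i)}b_e(p_i-p_j)$.

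A DST is a set of $N-1$ edges along which every node can be reached from one node, the root. The depth of a node is its distance from the root. Given a DST $\cT$, let $\cV_i$ consist of $i$ and its descendants. An edge $j\to i$ is a \emph{return edge} of $\cT$ if $j\in\cV_i$ and $i$ is not the root.

\begin{lemma}[One DST or several]\label{lem:graph}
A DST $\cT\subseteq\cF$ is the only DST in $\cF$ if and only if all edges of $\cF\setminus\cT$ are return edges. If it is not the only one, then $\cF$ contains a spanning forest $\cT_0$ made of two directed trees, and two distinct edges $e_+,e_-$, each leading from one of these trees to the root of the other.
\end{lemma}
\begin{proof}
Suppose that all edges of $\cF\setminus\cT$ are return edges, and let $i$ be a nonroot node. The tree edge with head $i$ is then the only edge entering $\cV_i$ from outside. No edge enters the root, so every DST has the same root and contains every edge of $\cT$.

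Otherwise, take $e_-=(j\to i)\in\cF\setminus\cT$ that is not a return edge. Let $e_+$ be the tree edge with head $i$ if $i$ is not the root, and the tree edge with head $j$ if it is. Then $\cT_0=\cT\setminus\{e_+\}$ has the stated property, and $\cT_0\cup\{e_-\}$ is a second DST.
\end{proof}

\subsection{Problem Statement}
The agents communicate over a digraph $\cE$ and obey
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i\in\mathcal I_N,
\end{equation}
where $(A,B)$ is stabilizable and $B$ has full column rank. The formation is specified by $C^1$ offsets $h_i(t)$. Put $d_i=x_i-h_i$ and $D=\max_{i,j}|d_i-d_j|$, and let $d_e=d_i-d_j$ for $e=(j\to i)$.

For a set $\cF\subseteq\cE$ of \emph{adaptive edges}, consider the controller
\begin{align}
u_i&=K_0x_i+K_1d_i+v_i,\qquad v_i=\sum_{e\in\cE(i)}\alpha_e(t)K_ed_e,\label{ctrl}\\
\dot\alpha_e&=\begin{cases}\rho_e|K_ed_e|^2,&e\in\cF,\\0,&e\in\cE\setminus\cF,\end{cases}\label{law}
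\end{align}
with rates $\rho_e>0$, link gains $K_e\in\mathbb R^{m\times n}$ and initial weights $\alpha_e(0)\in\mathbb R$. When $\cF$ is a DST and all link gains coincide, this is the controller of \cite{yue} with the child terms deleted from the update. Let $\bar A=A+BK_0+BK_1$.

\begin{definition}[Admissible gain]
A matrix $K$ is admissible if $K=-B^TP^{-1}$ for some $P>0$ and $\eta,\theta>0$ such that
\begin{equation}\label{lmi}
\bar AP+P\bar A^T-\eta BB^T+\theta P\le0.
\end{equation}
\end{definition}

This is the LMI of \cite{yue}. It is solvable because $(\bar A,B)$ is stabilizable. The next assumption is in force throughout.

\begin{assumption}\label{ass}
The gain $K_e$ is admissible for each $e\in\cF$, and the formation satisfies the feasibility condition of \cite{yue}:
\begin{equation}\label{feas}
(A+BK_0)(h_i-h_j)=\dot h_i-\dot h_j,\qquad i,j\in\mathcal I_N.
\end{equation}
\end{assumption}

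Nothing is assumed about the gains on $\cE\setminus\cF$.

\begin{definition}[TVF with bounded weights]\label{def:tvf}
Controller (\ref{ctrl})--(\ref{law}) solves the TVF problem if, for all initial states and weights, the solution exists on $[0,\infty)$, $D(t)\to0$, and every $\alpha_e(t)$ has a finite limit.
\end{definition}

\begin{definition}[Reliable edge set]\label{def:rel}
Fix the number $m$ of inputs. A set $\cF$ is \emph{reliable for independent gains} if (\ref{ctrl})--(\ref{law}) solves the TVF problem for every $\cE\supseteq\cF$, every plant (\ref{agents}) with $m$ inputs, all rates, and all gains and offsets satisfying Assumption~\ref{ass}. It is \emph{reliable for identical gains} if this holds whenever the $K_e$, $e\in\cF$, coincide.
\end{definition}

Our goal is to find all reliable sets. By (\ref{feas}), the signal $f=(A+BK_0)h_i-\dot h_i$ does not depend on $i$. Subtracting the solution of $\dot\psi=\bar A\psi+f$, $\psi(0)=0$, from every $d_i$ changes no difference $d_i-d_j$. We may therefore work with
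\begin{equation}\label{loop}
\dot d_i=\bar Ad_i+Bv_i .
\end{equation}

\section{Distributed Adaptive TVF with Nonidentical Gains}\label{sec:suf}
As in classical high-gain stabilization \cite{byrnes}, we suppose that the weights are unbounded and seek a contradiction. For node-based laws this is done by separating bounded from unbounded weights, see, e.g., \cite{stoorvogel}. Here the ratios of unbounded weights may degenerate, so we separate the weights by their size relative to their sum.

\subsection{Technical lemmas}
The first two lemmas are forms of known results on passification \cite{fradkov} and on time-varying consensus \cite{moreau}. They are proved in the appendix.

\begin{lemma}[Admissible gains]\label{lem:adm}
A matrix $K$ is admissible if and only if $M=-KB>0$ and the restriction of $\Pi\bar A$ to $\ker K$ is Hurwitz, where $\Pi=I+BM^{-1}K$. In that case, every solution of $\dot\delta=\bar A\delta+Bv$ satisfies
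\begin{equation}\label{detect}
\|\delta\|_t\le C\big(|\delta(0)|+\|K\delta\|_t\big),
\end{equation}
where $C$ depends only on $\bar A$, $B$ and $K$.
\end{lemma}

\begin{lemma}[Scalar contraction]\label{lem:con}
Let $\dot p=-L(t)p+w$, where $L(t)$ is the Laplacian of a fixed digraph $\mathcal H$ with continuous nonnegative weights. Then, almost everywhere,
\begin{equation}\label{maxp}
\tfrac{d}{dt}\osc p\le\osc w.
\end{equation}
If $\mathcal H$ contains a DST and all its weights lie in $[\gamma R,R/\gamma]$ on $J=[s,t]$, where $\gamma,R>0$, then
\begin{equation}\label{contr}
\|\osc p\|_J\le C\big(R^{-1/2}\osc p(s)+R^{-1}\|\osc w\|_J\big),
\end{equation}
where $C$ depends only on $\mathcal H$ and $\gamma$.
\end{lemma}

Fix a maximal solution of the closed loop, defined on $[0,t_*)$. For $e\in\cF$ put
\[
c_e(t)=\alpha_e(t)-\alpha_e(0)=\rho_e\|K_ed_e\|_t^2,\qquad R(t)=1+\sum_{e\in\cF}c_e(t).
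\]
In this section, constants may depend on the solution. If $\cF$ contains a DST, then (\ref{detect}) and summation along the tree give
\begin{equation}\label{energy}
\|d_e\|_t^2\le C(1+c_e(t))\quad(e\in\cF),\qquad \|D\|_t^2\le CR(t).
\end{equation}

\begin{lemma}[Dominant edges]\label{lem:win}
Let $\cF$ contain a DST. If $R$ is bounded, the solution has the properties in Definition~\ref{def:tvf}. Otherwise, there is a set $\cS\subseteq\cF$ that meets every DST in $\cF$ and has the following property. For each $e^*\in\cS$ there are $\gamma>0$ and intervals $J_k=[s_k,t_k]\subset[0,t_*)$ such that $R_k:=R(t_k)\to\infty$ and
\begin{align}
c_e(t_k)&=o(R_k),\qquad e\in\cF\setminus\cS,\label{weak}\\
c_e(s_k)&\ge\gamma R_k,\qquad\ \ e\in\cS,\label{strong}\\
\|K_{e^*}d_{e^*}\|_{J_k}^2&\ge\gamma R_k.\label{grow}
\end{align}
\end{lemma}
\begin{proof}
If $R$ is bounded, then (\ref{loop}) is linear in the $d_i$ with bounded coefficients, so $t_*=\infty$. The weights converge by monotonicity. By (\ref{energy}), each $d_i-d_j$ and its derivative are in $L^2$, hence $D\to0$.

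Let $R$ be unbounded. Call a sequence $(t_k)$ regular if $R(t_k)\to\infty$ and all ratios $c_e(t_k)/R(t_k)$ converge. Its support is the set of edges whose ratio has a positive limit. Regular sequences exist by compactness. Choose one whose support $\cS$ is minimal under inclusion. Then (\ref{weak}) holds. If $\cS$ missed a DST, (\ref{energy}) would give $\|D\|_{t_k}^2=o(R_k)$, contrary to $R(t)\le1+C\|D\|_t^2$.

Given $e^*\in\cS$, choose $s_k\le t_k$ with $c_{e^*}(s_k)=c_{e^*}(t_k)/2$. For large $k$, this gives (\ref{grow}) and $R_k/C\le R(s_k)\le R_k$. Pass to a subsequence along which $(s_k)$ is regular. Since $c_e(s_k)\le c_e(t_k)$, its support is contained in $\cS$. By minimality it equals $\cS$, which gives (\ref{strong}).
\end{proof}

Once $e^*$ is chosen, call a sequence of signals \emph{negligible} if its $L^2$ norm on $[0,t_k]$ is $o(R_k^{3/2})$. For signals defined only on $J_k$, the norm is taken there. Constants will not depend on $k$. By (\ref{energy}) and (\ref{weak}),
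\begin{equation}\label{negl}
D\ \text{ and }\ R_kd_e\ \ (e\in\cF\setminus\cS)\ \text{ are negligible.}
\end{equation}
Since $0\le c_e\le R_k$ on $[0,t_k]$, it follows that
\begin{equation}\label{red}
\dot d_i=\bar Ad_i+B\sum_{e\in\cS(i)}c_eK_ed_e+B\tilde v_i,\qquad \tilde v_i\ \text{ negligible}.
\end{equation}
The term $\tilde v_i$ absorbs the nonadaptive edges, the initial weights and the edges of $\cF\setminus\cS$. The set $\cS$ need not contain a DST. However, (\ref{negl}) also allows us to put the edges of $\cF\setminus\cS$ back with the large weight $R_k$, at negligible cost. Both proofs below rest on this observation.

\subsection{Main results}
Algorithm~\ref{alg} lists the designs covered by the next two theorems.
\begin{algorithm}[h]\caption{TVF Controller Design with Local Gains}\label{alg}
\begin{enumerate}
\item Fix common matrices $K_0$ and $K_1$, with $K_0$ satisfying (\ref{feas}).
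\item Select $\cF\subseteq\cE$ containing a DST, and rates $\rho_e>0$.
\item For each strongly connected component of $\cF$, take any admissible gain and use it on all edges of $\cF$ whose head lies in that component.
\item If $m=1$ and $\cF$ contains exactly one DST, step 3 may be replaced by a separate choice on every edge.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Gains shared within components]\label{thm:comp}
Under Assumption~\ref{ass}, suppose that $\cF$ contains a DST, and that $K_e=K_{e'}$ whenever the heads of $e,e'\in\cF$ lie in the same strongly connected component of $\cF$. Then (\ref{ctrl})--(\ref{law}) solves the TVF problem.
\end{theorem}
\begin{proof}
Suppose that $R$ is unbounded and take $\cS$ from Lemma~\ref{lem:win}. For $e\in\cS$, let $\cW(e)$ consist of the head of $e$ and all nodes from which it can be reached in $\cF$. Choose $e^*\in\cS$ such that $\cW=\cW(e^*)$ is minimal under inclusion. If $e\in\cS$ has its head in $\cW$, then $\cW(e)=\cW$. The heads of $e$ and $e^*$ then lie in one component, so $K_e=K_{e^*}=:K$. The edges of $\cF$ with head in $\cW$ also have their tail in $\cW$. They form a digraph $\mathcal H$ on $\cW$ that contains a DST of $\cW$.

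Let $\nu$ be a unit eigenvector of $-KB>0$, with eigenvalue $\mu$, and put $p_i=\nu^TKd_i$ for $i\in\cW$. By (\ref{red}),
\[
\dot p=-L(t)p+w,\qquad w_i=\nu^TK(\bar Ad_i+B\tilde v_i),
\]
where $L$ is the Laplacian of $\mathcal H\cap\cS$ with weights $\mu c_e$. Here $\osc w$ is negligible and $\osc p\le CD$. Thus (\ref{maxp}) and (\ref{energy}) give
\begin{equation}\label{peak}
(\osc p(s_k))^2\le(\osc p(0))^2+2\|\osc p\|_{t_k}\|\osc w\|_{t_k}=o(R_k^2).
\end{equation}

Let $L_0$ be the Laplacian of $\mathcal H\setminus\cS$ with unit weights, and write
\[
\dot p=-(L+R_kL_0)p+(w+R_kL_0p).
\]
The signal $R_kL_0p$ is negligible by (\ref{negl}). By (\ref{strong}), the weights of $L+R_kL_0$ on all edges of $\mathcal H$ lie between fixed positive multiples of $R_k$ throughout $J_k$. Hence (\ref{contr}) and (\ref{peak}) yield $\|\osc p\|_{J_k}=o(R_k^{1/2})$. In particular, $\|\nu^TKd_{e^*}\|_{J_k}^2=o(R_k)$. Summing over an orthonormal eigenbasis of $-KB$ contradicts (\ref{grow}). So $R$ is bounded, and Lemma~\ref{lem:win} finishes the proof.
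\end{proof}

\begin{remark}\label{rem:ext}
Theorem~\ref{thm:comp} has two extreme cases. With a common gain, one may take $\cF=\cE$ whenever $\cE$ contains a DST, and no tree has to be found. If $\cF$ is a DST, its components are single nodes with at most one incoming adaptive edge, so the sharing condition is void.
\end{remark}

\begin{theorem}[Single-input agents]\label{thm:si}
Under Assumption~\ref{ass}, suppose that $m=1$ and that $\cF$ contains exactly one DST. Then (\ref{ctrl})--(\ref{law}) solves the TVF problem.
\end{theorem}
\begin{proof}
Let $\cT$ be the DST, with root $1$. By Lemma~\ref{lem:graph}, $\cF(1)=\emptyset$. Suppose that $R$ is unbounded. In Lemma~\ref{lem:win}, choose $e^*\in\cS\cap\cT$ whose head $i^*$ has the largest depth. Any other $e\in\cF(i^*)$ is a return edge, so $-d_e$ is a sum of errors on deeper tree edges, none of which is in $\cS$. By (\ref{energy}) and (\ref{weak}), $c_e(t_k)=o(R_k)$. Therefore
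\begin{equation}\label{only}
\cS(i^*)=\{e^*\}.
\end{equation}

\emph{Step 1: Coordinates.} Take a row vector $\ell$ with $\ell B=1$, and put
\[
p_i=\ell(d_i-d_1),\qquad z_i=(I-B\ell)(d_i-d_1).
\]
Since $(I-B\ell)B=0$, the stacked vector $z$ satisfies $|z|+|\dot z|\le CD$. Integrating the derivative of $|z|^2$ and using (\ref{energy}) gives $|z|\le CR_k^{1/2}$ on $[0,t_k]$. For $e=(j\to i)\in\cF$ we have
\[
K_ed_e=-\mu_e(p_i-p_j)+K_e(z_i-z_j),\qquad\mu_e=-K_eB>0.
\]
Thus (\ref{red}) becomes
\begin{equation}\label{pdot}
\dot p=-Lp+g+w,\qquad g_i=\sum_{e=(j\to i)\in\cS}c_eK_e(z_i-z_j),
\end{equation}
where $L$ is the Laplacian of $\cS$ with weights $\mu_ec_e$, $w$ is negligible, and $|g|\le CR_k^{3/2}$ on $[0,t_k]$.

\emph{Step 2: A pointwise bound.} Let $\omega_k=\max_{[0,t_k]}\osc p$. Apply (\ref{maxp}) to (\ref{pdot}), multiply by $3(\osc p)^2$ and integrate:
\[
\omega_k^3\le C+CR_k^{3/2}\|\osc p\|_{t_k}^2+3\omega_k\|\osc p\|_{t_k}\|\osc w\|_{t_k}\le CR_k^{5/2}+\omega_k\,o(R_k^2).
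\]
Dividing by $R_k^3$ shows that $\omega_k=o(R_k)$. In particular, $D\le C(\osc p+|z|)\le CR_k$ on $[0,t_k]$.

\emph{Step 3: The moving equilibrium.} On $J_k$ let $\hat L=L+R_kL_0$, where $L_0$ is the Laplacian of $\cF\setminus\cS$ with unit weights. The weights of $\hat L/R_k$ on $\cF$ lie in a fixed compact subset of $(0,\infty)$. By the matrix-tree theorem and compactness, deleting the first row and column of $\hat L$ leaves an invertible matrix whose inverse has norm at most $C/R_k$. The first row of $\hat L$ and the entry $g_1$ vanish. Hence there is a unique $\bar p(t)$ with
\[
\hat L\bar p=g,\qquad\bar p_1=0,
\]
and $|\bar p|\le CR_k^{1/2}$. Differentiation gives $\hat L\dot{\bar p}=\dot g-\dot L\bar p$. Since $\dot c_e\le CD^2$, Step 2 yields
\[
|\dot{\bar p}|\le CR_k^{-1}\big(R_kD+R_k^{1/2}D^2\big)\le CR_k^{1/2}D.
\]
So $\|\dot{\bar p}\|_{J_k}\le CR_k$, and $\dot{\bar p}$ is negligible. The deviation $q=p-\bar p$ satisfies
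\[
\dot q=-\hat Lq+(w+R_kL_0p-\dot{\bar p}),\qquad\osc q(s_k)=o(R_k).
\]
By (\ref{contr}), $\|\osc q\|_{J_k}=o(R_k^{1/2})$, so $\hat Lq$ is negligible. Finally, (\ref{only}) gives
\[
c_{e^*}K_{e^*}d_{e^*}=(-Lp+g)_{i^*}=(-\hat Lq+R_kL_0p)_{i^*}.
\]
The right side is negligible. By (\ref{strong}) and (\ref{grow}), the left side has norm at least $(\gamma R_k)^{3/2}$ on $J_k$. This contradiction shows that $R$ is bounded, and Lemma~\ref{lem:win} applies.
\end{proof}

\begin{corollary}[TVFT]
Let agent $1$ be a leader, with $u_1=0$ and $\cE(1)=\emptyset$. Put $h_1\equiv0$ and $K_1=-K_0$, and suppose that $(A+BK_0)h_i=\dot h_i$ for all $i$. Under the hypotheses of Theorem~\ref{thm:comp} or Theorem~\ref{thm:si}, $x_i-h_i-x_1\to0$ for every follower, and the weights converge.
\end{corollary}
\begin{proof}
With these choices, (\ref{ctrl}) gives $u_1=0$, and $x_i-h_i-x_1=d_i-d_1$.
\end{proof}

The problem with several leaders in \cite{yue} reduces to this case through the auxiliary system of \cite[Sec.~IV]{yue}.

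\section{Necessity of the Tree Structure}\label{sec:nec}
Instability for some frozen weights does not rule out convergence, since adaptation may move the weights elsewhere. We therefore construct divergent solutions of the adaptive loop itself. In all constructions, $K_0=K_1=0$ and $h_i\equiv0$, so that $\bar A=A$ and (\ref{feas}) holds.

\subsection{Technical lemmas}
\begin{lemma}[A second DST permits divergence]\label{lem:div}
Let $\cF\subseteq\cE$ contain at least two DSTs, and let each agent be a chain of four integrators with one input. Fix any initial weights and any gains on $\cE\setminus\cF$. There are admissible gains and positive rates on $\cF$, a constant $\lambda>0$, and a nonempty open set of initial states for which $D(t)^2\ge\lambda\exp(\lambda t)$ as long as the solution exists.
\end{lemma}
\begin{proof}
Here $A$ is the $4\times4$ upper shift matrix and $B=(0,0,0,1)^T$. Let
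\[
K_+=-(1,2,1,1),\qquad K_-=-(249,38,7,1),\qquad\bar K=\tfrac12(K_++K_-).
\]
We have $-K_\pm B=1$. The restrictions in Lemma~\ref{lem:adm} have characteristic polynomials $s^3+s^2+2s+1$ and $s^3+7s^2+38s+249$. Both are Hurwitz, since $1\cdot2>1$ and $7\cdot38>249$, so $K_\pm$ are admissible. The mean of the two polynomials is
\begin{equation}\label{mean}
s^3+4s^2+20s+125=(s+5)(s^2-s+25),
\end{equation}
which has two roots with real part $1/2$. We show that the adaptation keeps the network close to this unstable mean.

Let $Z$ be the companion matrix of (\ref{mean}), with last row $-(125,20,4)$. No two of its eigenvalues sum to zero, so $Z^TH+HZ=I$ has a symmetric solution $H$. An eigenvector $\zeta$ for an unstable eigenvalue satisfies $\zeta^*H\zeta=|\zeta|^2$. Hence there is $z^0\in\mathbb R^3$ with $(z^0)^THz^0=2$. Let $\delta^0\in\ker\bar K$ have $z^0$ as its first three coordinates.

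Take $\cT_0$ and $e_\pm$ from Lemma~\ref{lem:graph}, and let $r_1,r_2$ be the roots of $\cT_0$. Use the gain $K_-$ on $e_-$ and $K_+$ on the rest of $\cF$. For a small $\eps\in(0,1)$, set
\[
\rho_e=\eps^{-3}\ \text{ on }\cT_0,\qquad\rho_{e_\pm}=1,\qquad\rho_e=\eps\ \text{ on the rest of }\cF.
\]
Consider any initial state with $|d_i(0)|<1$ on the tree of $r_1$ and $|d_i(0)-\delta^0/\eps|<1$ on the tree of $r_2$. Put
\[
U=U(t)=\eps^{-2}+\|D\|_t^2,
\]
so that $\eps U^{1/2}\ge1$. In this proof, constants do not depend on $\eps$, $t$ or the chosen initial state.

\emph{Step 1: Each tree follows its root.} For $e\in\cF$ we have $c_e(t)\le C\rho_eU$. Hence
\begin{equation}\label{split}
v_i=\sum_{e\in(\cT_0\cup\{e_+,e_-\})(i)}c_eK_ed_e+\tilde v_i,\qquad\|\tilde v_i\|_t\le C\eps U^{3/2}.
\end{equation}
In particular, $\|v_i\|_t\le CU^{3/2}$ at both roots. We extend this bound by induction on the depth. Let $e=(j\to i)\in\cT_0$, assume the bound for $v_j$, and put $y_e=K_+d_e$. The edges $e_\pm$ enter only roots, so
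\[
\dot y_e=-c_ey_e+w_e,\qquad w_e=K_+Ad_e-\tilde v_i+v_j,\qquad\|w_e\|_t\le CU^{3/2}.
\]
Multiply by $2y_e$ and integrate, using $c_e(t)=\eps^{-3}\|y_e\|_t^2$ and $|y_e(0)|\le C$. This gives
\[
\eps^{-3}\|y_e\|_t^4\le C+CU^{3/2}\|y_e\|_t .
\]
Since $\eps U^2\ge1$, the ratio $\beta=\|y_e\|_t/(\eps U^{1/2})$ satisfies $\beta^4\le C+C\beta$, so $\beta\le C$. Thus $\|c_ey_e\|_t\le\eps^{-3}\|y_e\|_t^3\le CU^{3/2}$, which completes the induction. By (\ref{detect}),
\begin{equation}\label{forest}
\|d_e\|_t\le C\eps U^{1/2},\qquad e\in\cT_0.
\end{equation}

\emph{Step 2: The two competing weights balance.} Let $\delta=d_{r_2}-d_{r_1}$, and define $y=\bar K\delta$ and $\phi$ by $K_\pm\delta=y\pm\phi$. Put $\sigma=c_{e_+}+c_{e_-}$ and $\tau=c_{e_+}-c_{e_-}$. Up to an error bounded as in (\ref{forest}), $d_{e_\pm}$ equals $\delta$ if the head of $e_\pm$ is $r_2$, and $-\delta$ if it is $r_1$. In either case, the leading contribution of $e_\pm$ to $v_{r_2}-v_{r_1}$ is $c_{e_\pm}K_\pm\delta$. By (\ref{split}) and (\ref{law}),
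\begin{align*}
\dot y&=-\sigma y-\tau\phi+w,&\|w\|_t&\le C\eps U^{3/2},\\
\dot c_{e_\pm}&=(y\pm\phi)^2+\chi_\pm,&\int_0^t|\chi_\pm|&\le C\eps U.
\end{align*}
As $\dot\tau=4y\phi+\chi_+-\chi_-$, the terms containing $\phi$ cancel in
\[
\frac{d}{dt}\Big(\frac{y^2}{2}+\frac{\tau^2}{8}\Big)=-\sigma y^2+yw+\frac{\tau(\chi_+-\chi_-)}{4}.
\]
We have $|y(0)|\le C$, $\tau(0)=0$, $|\tau|\le CU$ and $\|y\|_t\le CU^{1/2}$. Hence $\int_0^t\sigma y^2\le C\eps U^2$. Also $\dot\sigma\ge2y^2+\chi_++\chi_-$, so $\sigma(s)\ge2\|y\|_s^2-C\eps U(t)$ for $s\le t$. Therefore
\begin{equation}\label{ysmall}
\|y\|_t^4=\int_0^t2\|y\|_s^2\,y(s)^2\,ds\le C\eps U^2.
\end{equation}

\emph{Step 3: Growth.} Let $z$ collect the first three coordinates of $\delta$. Then $|\delta|\le C(|z|+|y|)$ and $\dot z=Zz-(0,0,1)^Ty$. By (\ref{forest}) and (\ref{ysmall}),
\[
U\le\eps^{-2}+C\|z\|_t^2+C\eps^{1/2}U,
\]
so $\eps^{-2}+\|z\|_t^2\ge U/C$ for small $\eps$. Moreover, $\frac{d}{dt}z^THz\ge\frac12|z|^2-Cy^2$, and $z(0)^THz(0)\ge\eps^{-2}$ for small $\eps$. Integrating and using (\ref{ysmall}) gives
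\[
z(t)^THz(t)\ge\eps^{-2}+\tfrac12\|z\|_t^2-C\eps^{1/2}U.
\]
For small enough $\eps$, the right side is at least a fixed positive multiple of $U$. Since $|z|\le D$, we obtain $\dot U=D^2\ge\lambda U$ for some $\lambda>0$. The claim follows from $U(0)\ge1$.
\end{proof}

\begin{lemma}[A return edge permits finite-time escape]\label{lem:esc}
Let $\cE=\cF$ contain exactly one DST $\cT$, with $\cF\ne\cT$, and let $A=0$ and $B=I_2$. For any positive rates, there are admissible gains, positive initial weights and an initial state for which $D(t)=D(0)/(1-t)>0$ on $[0,1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:adm}, $-W$ is admissible for every $W>0$. Among the heads of the edges in $\cF\setminus\cT$, which are return edges, choose a node $a$ of smallest depth. No edge leaves $\cV_a$, and the only edge entering it is the tree edge with head $a$.

Put $\xi_i=0$ for $i\notin\cV_a$. Choose $\xi_a\ne0$, and then choose the other points $\xi_i\in\mathbb R^2$, $i\in\cV_a$, in order of depth. If $j$ is the parent of $i$, take $\xi_i$ in the open disk $\{\xi:\xi^T(\xi_j-\xi)>0\}$. Do this so that the chosen points and the origin are distinct, with no three collinear.

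For $e=(j\to i)$ with $i\in\cV_a$, let $\nu_e=\xi_j-\xi_i$. We claim that there are vectors $g_e$ with
\begin{equation}\label{halves}
g_e^T\nu_e>0,\qquad\sum_{e\in\cF(i)}g_e=\xi_i\quad(i\in\cV_a).
\end{equation}
If $\cF(i)$ has one edge, then $i\ne a$, and $g_e=\xi_i$ works. Otherwise, take two edges $e,e'\in\cF(i)$, and set $g_{e''}=\nu_{e''}$ on any other edge $e''\in\cF(i)$. The vectors $\nu_e,\nu_{e'}$ are linearly independent. In the coordinates $g\mapsto(\nu_e^Tg,\nu_{e'}^Tg)$, the required value $(b,b')$ of $g_e+g_{e'}$ splits as $(1,b'-1)+(b-1,1)$. This proves (\ref{halves}).

For these edges define
\[
W_e=\frac{g_eg_e^T}{g_e^T\nu_e}+I_2-\frac{\nu_e\nu_e^T}{|\nu_e|^2},\qquad\kappa_e=(\rho_e|g_e|^2)^{1/3},\qquad K_e=-\frac{W_e}{\kappa_e}.
\]
Then $W_e>0$ and $W_e\nu_e=g_e$. All remaining edges join nodes outside $\cV_a$. Give them gain $-I_2$ and weight $1$. Consider
\[
d_i(t)=\frac{\xi_i}{1-t}\quad(i\in\mathcal I_N),\qquad\alpha_e(t)=\frac{\kappa_e}{1-t}\quad(\text{head of $e$ in }\cV_a).
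\]
The remaining edges have zero error, so their weights and heads stay at rest. For $i\in\cV_a$ and $e\in\cF(i)$,
\[
v_i=\sum_{e'\in\cF(i)}\frac{g_{e'}}{(1-t)^2}=\dot d_i,\qquad\rho_e|K_ed_e|^2=\frac{\rho_e|g_e|^2}{\kappa_e^2(1-t)^2}=\dot\alpha_e .
\]
Thus these functions solve the closed loop.
\end{proof}

\subsection{Main result}
\begin{theorem}[Classification of reliable edge sets]\label{thm:class}
For controller (\ref{ctrl})--(\ref{law}), with reliability as in Definition~\ref{def:rel}, the following hold.
\begin{enumerate}[(a)]
\item For any $m\ge1$, $\cF$ is reliable for identical gains if and only if it contains a DST.
\item For $m=1$, $\cF$ is reliable for independent gains if and only if it contains exactly one DST.
\item For any $m\ge2$, $\cF$ is reliable for independent gains if and only if it is a DST.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in (a) and (c) follows from Theorem~\ref{thm:comp} and Remark~\ref{rem:ext}, and in (b) from Theorem~\ref{thm:si}.

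If $\cF$ contains no DST, it has two strongly connected components that no edge enters from outside. Take $\cE=\cF$, $A=0$, $B=I_m$ and $K_e=-I_m$. Start the agents of the first component at one point and those of the second at another. Neither group moves, so $\cF$ is not reliable in any of the three senses. This proves (a). Together with Lemma~\ref{lem:div}, it also proves (b).

For (c), let $\cF$ contain a DST properly. Then Lemma~\ref{lem:div} or Lemma~\ref{lem:esc} gives a counterexample with one or two inputs. To reach $m$ inputs, append decoupled scalar integrators to each agent, with gain $-1$ on every edge and zero initial state. The enlarged gains on $\cF$ are admissible by Lemma~\ref{lem:adm}. The new states remain zero, so the counterexample persists.
\end{proof}

\begin{remark}
The necessity statements are worst-case statements over plants, gains and rates. A particular design may well converge on an unreliable set. All counterexamples can be taken with positive initial weights, so the classification is the same if only such weights are allowed.
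\end{remark}

\section{Examples}\label{sec:ex}
Both examples are exact and involve no simulation.

\begin{example}[One additional adaptive edge]
Let $\cE$ be the complete digraph on three nodes and $\cT=\{1\to2,\ 2\to3\}$. With $\cF=\cT$, any two admissible gains achieve the TVF, whatever the four constant links do. Adding $1\to3$, $2\to1$ or $3\to1$ to $\cF$ creates a second DST, and Lemma~\ref{lem:div} gives divergence with one input. Adding $3\to2$ instead leaves the DST unique, so this set is reliable for independent gains exactly when $m=1$. With identical gains, all these sets are reliable, and so is $\cE$.
\end{example}

\begin{example}[Finite-time escape]
Let $\cE=\cF=\{1\to2,\ 2\to3,\ 3\to2\}$ and $\dot x_i=u_i\in\mathbb R^2$, with $K_0=K_1=0$ and $h_i\equiv0$. The gains
\[
K_{1\to2}=-\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad
K_{2\to3}=-\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad
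K_{3\to2}=-\begin{pmatrix}13&19\\19&28\end{pmatrix}
\]
are negative definite, hence admissible. Take the rates $1/90$, $1/5$ and $1/117$, in the same order. Substitution shows that
\[
x_1=0,\qquad x_2=\frac{(3,0)^T}{1-t},\qquad x_3=\frac{(2,1)^T}{1-t},\qquad\alpha_e=\frac1{1-t}\quad(e\in\cF)
\]
is a solution. If the weight of $3\to2$ is frozen at any real value, Theorem~\ref{thm:comp} shows that both followers converge to the leader from every initial state.
\end{example}

\section{Conclusions}\label{sec:con}
For the quadratic edge law, the role of the DST depends on how much of the design is shared. With a common gain, the adaptive edges only have to contain a DST. With independent gains, that DST must be unique for single-input agents, and it must be the whole adaptive set for multi-input agents. We have not classified the intermediate case of one gain per agent. There, Theorem~\ref{thm:comp} covers all acyclic sets containing a DST, while Lemma~\ref{lem:div} excludes a directed ring. Explicit bounds on the limiting weights, and the behavior of the child-feedback law of \cite{yue} under independent gains, are also left open.

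\appendix[Proofs of Lemmas \ref{lem:adm} and \ref{lem:con}]
\begin{proof}[Proof of Lemma \ref{lem:adm}]
With $X=P^{-1}$ and $K=-B^TX$, inequality (\ref{lmi}) is equivalent to
\begin{equation}\label{lmi2}
X\bar A+\bar A^TX-\eta K^TK+\theta X\le0.
\end{equation}
If $K$ is admissible, then $M=B^TXB>0$, and $\Pi$ is the projection onto $\ker K$ along the range of $B$. For $z\in\ker K$ we have $z^TXB=0$. Hence
\[
z^TX\Pi\bar Az=z^TX\bar Az\le-\tfrac\theta2z^TXz,
\]
and the restriction is Hurwitz.

Conversely, Lyapunov's theorem gives $Y>0$ with $z^TY\Pi\bar Az<0$ for all nonzero $z\in\ker K$. Put $X=\Pi^TY\Pi+K^TM^{-1}K$. Then $X>0$, $B^TX=-K$, and $z^TX\bar Az<0$ for those $z$. Finsler's lemma \cite{boyd} states that a symmetric matrix that is negative definite on $\ker K$ becomes negative definite after subtracting $\eta K^TK$ with $\eta$ large. So (\ref{lmi2}) holds for large $\eta$ and small $\theta$.

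Finally, $z=\Pi\delta\in\ker K$ satisfies
\[
\delta=z-BM^{-1}K\delta,\qquad\dot z=\Pi\bar Az-\Pi\bar ABM^{-1}K\delta.
\]
This is an exponentially stable system driven by $K\delta$, which gives (\ref{detect}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:con}]
The transition matrices $\Phi(t_2,t_1)$, $t_2\ge t_1$, of $-L$ are nonnegative with unit row sums, so they do not increase the seminorm $\osc$. Variation of constants gives (\ref{maxp}).

Let $\mathcal H$ have $N'$ nodes, and let $T_{ij}=1$ if $j\to i$ belongs to a fixed DST of $\mathcal H$ and $T_{ij}=0$ otherwise. On $J$ we have $-L\ge-(N'R/\gamma)I+\gamma RT$ entrywise. The comparison principle for positive systems gives
\[
\Phi(t_1+1/R,t_1)\ge\exp(-N'/\gamma)\exp(\gamma T)
\]
entrywise, whenever $[t_1,t_1+1/R]\subseteq J$. In the column of the root, all entries of the right side are at least some $b\in(0,1)$ that depends only on $\mathcal H$ and $\gamma$. A stochastic matrix with such a column contracts $\osc$ by the factor $1-b$. Hence
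\[
\osc(\Phi(t_2,t_1)x)\le(1-b)^{R(t_2-t_1)-1}\osc x
\]
for all $x$ and all $t_1\le t_2$ in $J$. As a function of $t_2-t_1\ge0$, this factor has $L^2$ norm at most $CR^{-1/2}$ and $L^1$ norm at most $CR^{-1}$. Variation of constants and Young's convolution inequality give (\ref{contr}).
\end{proof}

\end{document}
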